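# On the Computational Complexity of Fisher Markets with Bounded Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibria of Fisher markets with separable concave utilities can be computed efficiently when relative risk aversion is at most 4, the classical bound under which demand is monotone. They are PPAD-hard for piecewise-linear utilities, whose risk aversion is unbounded. We close this gap: for every bound $R>4$, computing an equilibrium to constant accuracy is PPAD-complete. More generally, for power utilities with risk aversion in $[r_-,r_+]$, the problem is solvable in polynomial time if $\sqrt{r_+}-\sqrt{r_-}\le 2$ and is PPAD-complete otherwise. We also determine the width of the transition. An $\epsilon$-equilibrium can be found in polynomial time up to $R=4+\sqrt\epsilon$, while the problem is PPAD-complete at $R=4+O(\sqrt\epsilon)$. The hardness proofs adapt a damping argument recently used for performative prediction.

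## 1 Introduction

In a Fisher market, buyers spend fixed budgets on divisible goods, and an equilibrium is a price vector at which demand meets supply. Whether it can be computed depends on the utilities. Homogeneous utilities, including the linear and CES families, lead to a convex program (Eisenberg, 1961). However, they force rich and poor buyers with the same tastes to consume in the same proportions. Separable concave utilities allow for necessities and luxuries, but their piecewise-linear form makes the problem PPAD-complete (Chen and Teng, 2009; Vazirani and Yannakakis, 2011).

The standard measure of curvature interpolates between linear utilities and utilities with kinks.

**Definition 1.1.** The *relative risk aversion* of an increasing concave function $u$ at $t>0$ is $-t\,u''(t)/u'(t)$.

A theorem of Mitiushin and Polterovich (1978) implies that demand is monotone in prices if every summand of the utility has relative risk aversion at most 4. This property is called the *law of demand*. Codenotti, McCune and Varadarajan (2005) turned it into a polynomial-time algorithm.

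The law can fail above 4, but at first it fails only slightly and on a narrow range of prices. The known hardness proofs exploit kinks and give no information about this regime. We therefore ask:

> *Does tractability end where the law of demand does, or can equilibria be computed under a larger bound on risk aversion?*

### 1.1 Our results

We work with *addilog* utilities (Houthakker, 1960), which are sums of power functions. Each summand has constant relative risk aversion, which we call its *exponent*. We classify every interval of exponents.

**Theorem 1.2.** *Fix $0\le r_-\le r_+$, and consider addilog Fisher markets with exponents in $[r_-,r_+]$.*

1. *If $\sqrt{r_+}-\sqrt{r_-}\le2$, an $\epsilon$-equilibrium can be computed in time polynomial in the input size and $\log(1/\epsilon)$.*
2. *Otherwise, computing an $\epsilon$-equilibrium is PPAD-complete for some constant $\epsilon>0$. This holds even if each buyer desires at most two goods and only two exponents, both positive, occur.*

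Thus $[0,4]$ and $[1,9]$ are tractable, whereas $[0,4.01]$ and $[1,10]$ are hard. The first part is essentially a consequence of known results, and we prove it for completeness. The second is the main contribution. We are not aware of an earlier hardness result for Fisher markets under any fixed bound on relative risk aversion.

The constant accuracy in Theorem 1.2 deteriorates near the threshold. Our second result identifies the rate.

**Theorem 1.3.** *Consider addilog Fisher markets with exponents in $[0,R]$.*

1. *If $\epsilon\le1/4$ and $R\le4+\sqrt\epsilon$, an $\epsilon$-equilibrium can be computed in time polynomial in the input size and $\log(1/\epsilon)$.*
2. *There is an absolute constant $C$ such that, for every sufficiently small $\epsilon>0$, computing an $\epsilon$-equilibrium is PPAD-complete for $R=4+C\sqrt\epsilon$.*

**Damping in a market.** Anagnostides, Chauhan, Panageas, Sandholm and Yan (2026) showed that performative prediction becomes PPAD-hard just past the point at which retraining stops contracting. Their idea is to add a small multiple of a hard affine operator to the identity. The identity exerts no restoring force, so the small term determines the solutions.

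We use the same idea, but a market comes with no such neutral element. We build one from two goods and two buyers. At the threshold, the difference between the two prices meets no first-order restoring force. Slightly past it, the difference is amplified, and this gain pays for weak links that encode the hard operator.

**Repairing the law of demand.** Anagnostides et al. also apply the ellipsoid method to nearly monotone operators. Their error grows with the diameter and the Lipschitz constant, which can be exponentially large here. We show instead that, for exponents up to $4+\delta$, a price-dependent factor $1-O(\delta^2)$ makes each buyer's demand exactly monotone.

### 1.2 Related work

Deligkas et al. (2024b) proved hardness at constant accuracy for separable piecewise-linear Fisher markets. Chen, Paparas and Yannakakis (2017), aiming at complexity dichotomies for families of utilities, proved a general hardness theorem for *exchange* markets. Their use of a small non-monotone market as an amplifier is the closest precedent for our gadget. Their results do not transfer to fixed budgets: they show that CES exchange markets are hard, whereas CES Fisher markets are easy.

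**The law of demand.** Kannai (1989), Mas-Colell (1991) and Quah (2003) refined the Mitiushin–Polterovich criterion. In particular, Quah showed that it suffices to bound the variation of risk aversion. Lemma 2.4 is a calculation in this tradition. Two-good economies with several equilibria are also classical (Shapley and Shubik, 1977).

## 2 Preliminaries

**Notation.** We write $\mathbf 1$ for the all-ones vector and $(t)_+=\max\{t,0\}$. The symbol $\mathrm{poly}$ denotes a polynomial in the input size.

**Definition 2.1 (Addilog Fisher market).** There are $m$ goods with supplies $q_j>0$. Buyer $i$ has a budget $B_i>0$, a nonempty set of desired goods, and utility $\sum_j u_{ij}(x_j)$ summed over those goods, where
$$u_{ij}'(t)=a_{ij}\,(c_{ij}/t)^{r_{ij}},\qquad a_{ij},c_{ij}>0,\quad r_{ij}\ge0 .$$
All parameters are rational.

**Assumption 2.2.** The exponents $r_{ij}$ are bounded by a constant $R$, every good is desired by some buyer, and each buyer has at most one zero exponent.

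We make this assumption throughout. Its last condition makes optimal bundles unique. Dropping the buyer's index, the demand $x(p)$ at prices $p>0$ and its multiplier $\lambda>0$ are characterized by
$$\langle p,x\rangle=B,\qquad u_j'(x_j)\le\lambda p_j\ \text{ with equality if }x_j>0. \tag{1}$$
We denote the total demand by $X(p)$.

**Definition 2.3.** A vector $p>0$ is an *$\epsilon$-equilibrium* if $|X_j(p)-q_j|\le\epsilon q_j$ for all $j$.

A map $x$ is *monotone* if $\langle p-p',x(p)-x(p')\rangle\le0$ for all $p,p'$.

**Lemma 2.4.** *If a buyer's exponents lie in $[r_-,r_+]$ and $\sqrt{r_+}-\sqrt{r_-}\le2$, then her demand is monotone.*

The proof is in Appendix A.

## 3 Complexity of approximate equilibria

**A hard class of markets.** Fix exponents $r_0<r_1$. A *standard buyer* with budget $\omega$ and share $s$ desires an *elastic* good and an *inelastic* good. Their marginal utilities are, respectively,
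$$(\omega s/x_0)^{r_0}\qquad\text{and}\qquad(\omega(1-s)/x_1)^{r_1}.$$
Her demand is proportional to $\omega$. For $\omega=1$, it equals $(s,1-s)$ at prices $(1,1)$. Differentiating (1) gives its Jacobian there, with rows and columns indexed by $0,1$:
$$J(s)=\frac1{\frac{r_0}{s}+\frac{r_1}{1-s}}\begin{pmatrix}-1-\frac{r_1s}{1-s}&1-r_1\\[2pt] 1-r_0&-1-\frac{r_0(1-s)}{s}\end{pmatrix}. \tag{2}$$

A *cell* consists of two goods, $+$ and $-$, and two standard buyers with budget 1 and share $s$. One buyer has elastic good $+$ and inelastic good $-$, and the other has the reverse. Write the prices as $p_\pm=1+z\pm y$. Let $C_\pm$ be the combined demand of the two buyers, and put
$$\Delta(y,z)=\tfrac12(C_+-C_-),\qquad \kappa=\partial_y\Delta(0,0)=J_{00}+J_{11}-J_{01}-J_{10}.$$
If $\kappa>0$, demand shifts toward the good that becomes more expensive. We use two regimes, each with a small rational parameter $\delta>0$.

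- **Regime I.** Fix a rational $\alpha>0$, and let $\beta=\alpha+2+\delta$. Take $r_0=\alpha^2$, $r_1=\beta^2$ and $s=\alpha/(\alpha+\beta)$. Then $\kappa=(4\delta+\delta^2)/(\alpha+\beta)^2$.
- **Regime II.** Take $r_0=0$, $r_1=4+\delta$ and $s=\delta/8$. Then $\kappa=\delta(2-\delta)/(16+4\delta)$.

In both regimes, $\kappa=\Theta(\delta)$.

### 3.1 Encoding affine systems

We reduce from a variant of an affine variational inequality, in which a growth condition replaces the box constraint.

**Lemma 3.1.** *Let $A\in\{0,\pm1,\pm2\}^{n\times n}$ have zero diagonal and at most two nonzero entries in each row and column, and let $b\in\{-3,\dots,3\}^n$. It is PPAD-hard to find $t\in\mathbb R^n$ such that $f=At+b$ satisfies the following for every $i$:*

- *(a) $f_i\ge1$ implies $t_i\ge1$, and $f_i\le-1$ implies $t_i\le-1$;*
- *(b) $|t_i|\ge2$ implies $|f_i|\ge\frac52|t_i|$.*

Given $(A,b)$, create one cell with goods $i^+,i^-$ for each index $i$. We link the cells by standard buyers with share $1/2$. A link transmits influence in both directions, so its weight must be chosen to cancel the unwanted one.

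Let $K=J(1/2)$. In both regimes,
$$(r_1-1)^2-(r_0-1)^2=(r_1-r_0)(r_0+r_1-2)\ge8 .$$
Hence the following matrix is well defined and has bounded entries:
$$W=\frac{K_{01}A-K_{10}A^\top}{K_{01}^2-K_{10}^2},\qquad\text{so that}\qquad K_{01}W+K_{10}W^\top=A. \tag{3}$$
It has at most four nonzero entries in each row and column. Define
$$\ell_i=-\sum_j\big(|W_{ij}|K_{00}+|W_{ji}|K_{11}\big)\ge0 .$$
Fix an integer $\ell$ that exceeds every $\ell_i$, for all instances and all $\delta\le1$. The *damping factor* is $w=\kappa/\ell$. Given a scale $h>0$, complete the market as follows.

1. **Links.** For each $W_{ij}\ne0$, with sign $\sigma$, add two standard buyers with share $1/2$ and budget $w|W_{ij}|$. Their (elastic, inelastic) goods are $(i^+,j^{\sigma})$ and $(i^-,j^{-\sigma})$.
2. **Ballast.** For each good $i^\pm$, add a buyer with budget $w(\ell-\ell_i)$ who desires only that good, with exponent $r_1$.
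3. **Supplies.** Set $q_{i^\pm}=X_{i^\pm}(\mathbf 1)\mp whb_i$.

Put $t=y/h$. To first order, half the difference between the excess demands for $i^+$ and $i^-$ is
$$\kappa y_i+w\big((Ay)_i-\ell y_i\big)+whb_i=wh\,(At+b)_i .$$
The market therefore carries a damped copy of the affine operator. It remains to exclude equilibria far from $\mathbf 1$, and to show that the nonlinear response of a cell enforces (a) and (b). Appendix C does both.

**Proposition 3.2.** *In each regime, there is a constant $c_0>0$ with the following property. For every sufficiently small rational $\delta>0$, there is a rational $h$ such that, for all $(A,b)$, every $(c_0wh)$-equilibrium yields a solution $t=y/h$ of Lemma 3.1. Here $h=\Theta(\sqrt\delta)$ in Regime I and $h=\delta/6$ in Regime II.*

Suppose that $\sqrt{r_+}-\sqrt{r_-}>2$. Choose a rational $\alpha>\sqrt{r_-}$ with $\alpha+2<\sqrt{r_+}$, and then a small constant $\delta$. Regime I gives the hardness in Theorem 1.2.

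In Regime II, we have $c_0wh\ge c\delta^2$ for an absolute constant $c>0$. A rational $\delta\in[\sqrt{\epsilon/c},2\sqrt{\epsilon/c}]$ then gives the hardness in Theorem 1.3.

### 3.2 Tractability beyond the law of demand

For a single buyer, let $\bar r(p)=\sum_j r_j\,p_jx_j(p)/B$ be the average exponent, weighted by spending. Monotonicity can fail only where $\bar r>4$. A small discount on that region restores it.

**Proposition 3.3.** *If a buyer's exponents lie in $[0,4+\delta]$ with $0\le\delta\le1/2$, then*
$$\tilde x(p)=\exp\!\Big(-\frac\delta4\,\big(\bar r(p)-4\big)_+\Big)\,x(p)$$
*is monotone, and $\tilde x\le x\le e^{\delta^2/4}\tilde x$.*

The ellipsoid method can clear the market for the discounted demands, which leaves an error of $O(\delta^2)$ for the true ones. Appendix B derives both algorithms, as well as membership in PPAD. Table 1 summarizes the outcome.

| Bound on the exponents | Law of demand | Computing an $\epsilon$-equilibrium |
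|---|---|---|
| $R\le4$ | holds | polynomial time |
| $4<R\le4+\sqrt\epsilon$ | can fail | polynomial time |
| $R\ge4+C\sqrt\epsilon$ | can fail | PPAD-complete |

*Table 1: The transition at relative risk aversion 4, for small $\epsilon$.*

## 4 Conclusion

For addilog Fisher markets, the intervals of exponents that guarantee the law of demand are exactly the tractable ones, unless PPAD admits polynomial-time algorithms. Allowing a clearing error of $\epsilon$ moves the threshold at 4 by $\Theta(\sqrt\epsilon)$. The best constant in this window remains open. So does the width of the window when risk aversion varies with consumption, since Proposition 3.3 uses constant exponents.

## A The law of demand and its repair

We first record the regularity of demand.

**Lemma A.1.** *The functions $x$ and $\lambda$ are locally Lipschitz. On a box $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]^m$, the demand is $2^{\mathrm{poly}}$-Lipschitz and can be evaluated to $N$ bits in time polynomial in $N$ and the input size.*

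*Proof.* For $r_j>0$, (1) gives $x_j=c_j(a_j/(\lambda p_j))^{1/r_j}$. Let $\lambda_0$ be the multiplier at which these goods exhaust the budget, or zero if there are none. If some good $k$ has exponent zero, then $\lambda=\max\{\lambda_0,a_k/p_k\}$, and $k$ receives the remaining money. Otherwise, $\lambda=\lambda_0$.

Let $s_j$ be the spending shares at $\lambda_0$. Implicit differentiation gives
$$d\ln\lambda_0=\frac{\sum_j (s_j/r_j)(r_j-1)\,d\ln p_j}{\sum_js_j/r_j}.$$
Thus $\ln\lambda$ is $(R+1)$-Lipschitz in $\ln p$ for the maximum norm, and $\ln x_j$ is $((R+2)/r_j)$-Lipschitz when $r_j>0$. Together with $x_j\le B/p_j$, this proves the Lipschitz claims.

Applying (1) to a good that receives at least $B/m$ shows that $|\ln\lambda|\le\mathrm{poly}$ on the box. Hence $\lambda$ can be found by bisection. During the search, quantities that exceed the budget or are negligibly small are recognized from their logarithms. ∎

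Now move the prices along a segment, and denote derivatives by dots. The functions below are Lipschitz along the segment, so it suffices to work at points where all of them are differentiable. At such a point, $x_j=0$ implies $\dot x_j=0$.

Let $\mathbb E$ denote the average over purchased goods, with weights $p_jx_j/B$. Put
$$v_j=\dot p_j/p_j,\qquad \xi_j=\dot x_j/x_j,\qquad \mu=\mathbb E\xi,\qquad \zeta_j=\xi_j-\mu/2,\qquad S=\mathbb E[r\zeta^2].$$
Differentiating (1), with $\nu=\dot\lambda/\lambda$, yields
$$\mathbb Ev=-\mu,\qquad v_j=-r_j\xi_j-\nu,\qquad \nu=\mathbb E[(1-r)\xi]. \tag{4}$$
Consequently,
$$\frac{\langle\dot p,\dot x\rangle}{B}=\mathbb E[v\xi]=-\mathbb E[r\xi(\xi-\mu)]-\mu^2=-S+\frac{\bar r-4}{4}\mu^2. \tag{5}$$

*Proof of Lemma 2.4.* If $r_-=0$, then $\bar r\le4$, and (5) is nonpositive. Otherwise, let $H=1/\mathbb E[1/r]$. Since $\mathbb E\zeta=\mu/2$, Cauchy–Schwarz gives $S\ge H\mu^2/4$. Therefore
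$$\frac{\langle\dot p,\dot x\rangle}{B}\le\frac{\mu^2}{4}\,(\bar r-H-4). \tag{6}$$
Averaging the inequality $r+r_-r_+/r\le r_-+r_+$ gives the bound of Shisha and Mond (1967):
$$\bar r-H\le r_-+r_+-\frac{r_-r_+}{H}-H\le(\sqrt{r_+}-\sqrt{r_-})^2\le4. \tag{7}$$
Integrating (6) along the segment proves the lemma. ∎

*Proof of Proposition 3.3.* The two-sided bound follows from $\bar r\le4+\delta$. Where $\bar r\le4$, the derivative of $(\bar r-4)_+$ vanishes, so $\langle\dot p,\dot{\tilde x}\rangle\le0$ by (5).

Suppose that $\bar r>4$. By (4),
$$\dot{\bar r}=\mathbb E[r(v+\xi)]=\mathbb E[(r-\bar r)(1-r)\xi].$$
Substitute $\xi=\mu/2+\zeta$, and use $(r-\bar r)(1-r)=r(1+\bar r-r)-\bar r$ and $\mathbb E\zeta=\mu/2$. This gives
$$\dot{\bar r}=-\frac\mu2\big(\operatorname{Var}(r)+\bar r\big)+\mathbb E[r(1+\bar r-r)\zeta].$$
Since $0\le r\le1+\bar r\le6$, we have $r(1+\bar r-r)^2\le\frac4{27}\cdot6^3=32$. Cauchy–Schwarz then yields
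$$\mu\dot{\bar r}\le-2\mu^2+|\mu|\sqrt{32S}.$$
Up to a positive factor, $\langle\dot p,\dot{\tilde x}\rangle$ equals $\mathbb E[v\xi]-\frac\delta4\dot{\bar r}\,\mathbb Ev$. By (4) and (5), this is at most
$$-S+\frac\delta4\mu^2-\frac\delta2\mu^2+\delta|\mu|\sqrt{2S}\ \le\ \Big(\frac{\delta^2}{2}-\frac\delta4\Big)\mu^2\ \le\ 0 .$$
Integrating along the segment completes the proof. ∎

## B Ellipsoid for discounted demand

A *$\tau$-solution* for a map $Z$ on a box $P$ is a point $p\in P$ such that $\langle Z(p),p'-p\rangle\le\tau$ for all $p'\in P$. Suppose that $P$ has a rational description of polynomial size. Suppose also that $Z$ is bounded by $2^{\mathrm{poly}}$, is $2^{\mathrm{poly}}$-Lipschitz, and can be evaluated to any number of bits in polynomial time. We use two known facts.

- **(F1)** If $Z$ is monotone, a $\tau$-solution can be computed in time polynomial in the input size and $\log(1/\tau)$. This goes back to Lüthi (1985). We use the version in Appendix D of Anagnostides et al. (2026), which takes the mean of a solution to an expected variational inequality (Zhang et al., 2025). Rounding the values of $Z$ only adds the rounding error, times the diameter of $P$, to that inequality.
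- **(F2)** Without monotonicity, the problem is in PPAD. It suffices to find a point moved by at most $\tau2^{-\mathrm{poly}}$ under $p\mapsto\Pi_P(p+Z(p))$, where $\Pi_P$ is the projection. This is a weak approximation problem for a polynomially continuous Brouwer map (Etessami and Yannakakis, 2010).

**Lemma B.1.** *There are a box $P$ and a number $\tau_0\ge2^{-\mathrm{poly}}$, both computable in polynomial time, with the following property. Let $\tilde X$ satisfy $\tilde X\le X\le2\tilde X$, and let $\eta\in(0,1]$. Then every $(\eta\tau_0)$-solution $p$ for $\tilde X-q$ on $P$ satisfies $|\tilde X_j(p)-q_j|\le\eta q_j$ for all $j$.*

*Proof.* Let $\bar p=4\sum_iB_i/q_{\min}$ and $Q=4q_{\max}$. Consider any $p\in(0,\bar p]^m$ such that $X_j(p)\le Q$ for all $j$.

Buyer $i$ spends at least $B_i/m$ on some good $k$. Her quantity of it is at least $B_i/(m\bar p)$, and $p_k\ge B_i/(mQ)$. By (1), her multiplier satisfies $\lambda_i\le2^{\mathrm{poly}}$. Each good $j$ is desired by some buyer $i$, so
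$$p_j\ge u_{ij}'(Q)/\lambda_i\ge p_*$$
for a computable rational $p_*\in[2^{-\mathrm{poly}},\bar p]$.

Take $P=[p_*/2,\bar p]^m$ and $\tau_0=q_{\min}p_*/2$, and let $p$ be an $(\eta\tau_0)$-solution. If $p_j>\bar p/2$, then $\tilde X_j\le q_j/2$. Otherwise, raising coordinate $j$ to $\bar p$ shows that $\tilde X_j-q_j\le\eta q_j$.

Hence $X_j\le Q$ for all $j$, and so all prices are at least $p_*$. Lowering coordinate $j$ to $p_*/2$ now shows that $q_j-\tilde X_j\le\eta q_j$. ∎

Take $\tilde X=X$ and $\eta=\min\{\epsilon,1\}$. Lemmas A.1 and B.1, together with (F2), give membership in PPAD. With Lemma 2.4 and (F1), they give Theorem 1.2(1).

For Theorem 1.3(1), let $\delta=(\max_{ij}r_{ij}-4)_+\le\sqrt\epsilon$, and let $\tilde X$ be the sum of the discounted demands from Proposition 3.3. This map is monotone and inherits the bounds of Lemma A.1. Apply (F1) and Lemma B.1 with $\eta=\epsilon/4$. The resulting prices satisfy
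$$(1-\epsilon/4)\,q_j\le X_j(p)\le e^{\epsilon/4}(1+\epsilon/4)\,q_j\le(1+\epsilon)\,q_j .$$

## C PPAD-hardness above the threshold

### C.1 The affine system

An instance of Pure-Circuit is a set of nodes, each of which is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to the following rules.

- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and it is 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2024a).

*Proof of Lemma 3.1.* By copying values through trees of PURIFY gates, we may assume that every node feeds at most one gate. For each node $v$, introduce indices $v$ and $v'$, and set $f_v=t_{v'}$.

- For a NOR gate with inputs $u,v$ and output $o$, set $f_{o'}=-2t_u-2t_v-3$.
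- For a PURIFY gate with input $u$ and outputs $v,o$, set $f_{v'}=2t_u-1$ and $f_{o'}=2t_u+1$.

The resulting pair $(A,b)$ has the required form.

Let $t$ satisfy (a) and (b), and let $Y=|t_v|$ be the largest absolute value at an unprimed index. If $Y\ge2$, applying (b) twice gives
$$4Y+3\ge|f_{v'}|\ge\tfrac52|t_{v'}|\ge\tfrac{25}4Y,$$
which is impossible. Hence $Y<2$.

Assign 1 to $v$ if $t_v\ge1$, assign 0 if $t_v\le-1$, and assign $\bot$ otherwise. By two applications of (a), $f_{v'}\ge1$ forces the value 1, and $f_{v'}\le-1$ forces the value 0.

At a NOR gate, two inputs equal to 0 give $f_{o'}\ge1$, and an input equal to 1 gives $f_{o'}\le-2+4-3=-1$. At a PURIFY gate, $t_u\ge0$ forces $o$ to be 1, and $t_u\le0$ forces $v$ to be 0. If $|t_u|\ge1$, both outputs copy the input. ∎

### C.2 The response of a cell

From now on, implied constants may depend on $\alpha$ in Regime I and are absolute in Regime II. They never depend on $\delta$ or on the instance. We also consider the limiting cell with $\delta=0$, for which we set $\kappa=0$. In Regime II, its elastic marginal utility is 1.

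Define the restoring force
$$G(y,z)=\kappa y-\Delta(y,z).$$

**Lemma C.1.** *The following expansions hold as $(y,z,\delta)\to0$. In Regime I, there is a constant $\gamma>0$ such that*
$$G=(\gamma+o(1))\,y^3+O(|yz|). \tag{8}$$
*In Regime II,*
$$G=(1+o(1))\big[(\psi_+)_+-(\psi_-)_+\big]+O(|yz|+|y|^3), \tag{9}$$
*where $\psi_\pm=\pm y/2-s+O(|z|+y^2+\delta|y|)$.*

*Moreover, in both regimes, the cell with $\delta=0$ demands $(1,1)$ only at prices $(1,1)$.*

*Proof.* **Regime I.** By the implicit function theorem, $\Delta$ is smooth in $(y,z,\delta)$. By symmetry, it is odd in $y$. Taylor expansion therefore gives (8) for some real $\gamma$.

To show that $\gamma>0$, set $\delta=z=0$ and vary $y$. Then $2\partial_y\Delta$ is the sum of $\langle\dot p,\dot x\rangle$ over the two buyers. Both terms are nonpositive by Lemma 2.4.

Consider the buyer whose elastic good is $+$, and let $\theta=(1+y)x_0$ be her spending on it. At $y=0$, we have $\theta=s$ and $\mu=1-2s>0$. By (2),
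$$\dot\theta=s+J_{00}-J_{01}=s+\frac{2\beta-2}{(\alpha+\beta)^2}>0 .$$
As a function of $\theta$, the quantity
$$\bar r-H=\theta\alpha^2+(1-\theta)\beta^2-\Big(\frac\theta{\alpha^2}+\frac{1-\theta}{\beta^2}\Big)^{-1}$$
has a strictly negative second derivative. At $\theta=s$, it equals $(\beta-\alpha)^2=4$, which is its maximum by (7). Thus (6) gives $\partial_y\Delta(y,0)\le-c'y^2$ near zero for some $c'>0$. It follows that $\gamma>0$.

**Regime II.** The buyer whose inelastic good is $\pm$ spends $\min\{\phi_\pm,1\}$ on it, where
$$\phi_\pm=(1-s)\,p_\pm^{\,1-1/r_1}\,p_\mp^{\,1/r_1}.$$
Put $\psi_\pm=\phi_\pm-1$. Its stated expansion follows from $(1-s)(1-2/r_1)=\frac12+O(\delta)$. The total spending on good $\pm$ is $1\pm T$, where
$$T=\phi_+-\phi_--(\psi_+)_++(\psi_-)_+ .$$
Therefore
$$\Delta=\frac{(1+z)(\phi_+-\phi_-)-y}{p_+p_-}-\frac{1+z}{p_+p_-}\big[(\psi_+)_+-(\psi_-)_+\big].$$
The first term is smooth in $(y,z,\delta)$ and odd in $y$. Its derivative in $y$ at $y=z=0$ is $2(1-s)(1-2/r_1)-1=\kappa$. Hence it equals $\kappa y+O(|yz|+|y|^3)$, which proves (9).

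**Uniqueness.** Suppose that $\delta=0$ and $C_+=C_-=1$. The two buyers spend 2 in total, so $z=0$. By Lemma 2.4, $\Delta(\cdot,0)$ is nonincreasing. By (8) or (9), it is nonzero for all small $y\ne0$. Its only zero is therefore $y=0$. ∎

### C.3 Decoding an equilibrium

*Proof of Proposition 3.2.* In Regime I, choose a rational $h$ such that $\gamma h^2/w\to3/4$ as $\delta\to0$. In Regime II, take $h=\delta/6$, so that $s=3h/4$.

Let $\epsilon=c_0wh$, where $c_0\le1$ will be fixed in Step 3. Let $p$ be an $\epsilon$-equilibrium, and put
$$V=\|p-\mathbf 1\|_\infty=\max_i\,(|y_i|+|z_i|).$$
All $o(1)$ terms below tend to zero as $\delta\to0$, uniformly over instances, equilibria and $c_0$.

**Step 1: all prices are close to 1.** For small $\delta$, every total demand lies in $[0.8,1.25]$. The buyers who desire a given good have combined budget $2+O(w)\le3$. Hence every price is at most 4.

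Suppose that a good has price $\pi<1/4$, and let $\pi'$ be the other price in its cell. The cell buyer for whom the first good is inelastic spends less than $1/2$ on it. She thus spends at least $1/2$ on her elastic good, which gives $x_0\ge1/8$ and $\pi'\ge1/4$. By (1) and $s\le1/2$,
$$\pi'/\pi=(s/x_0)^{r_0}\big(x_1/(1-s)\big)^{r_1}\le8^{r_0}4^{r_1}.$$
All prices therefore lie in a fixed compact subinterval of $(0,\infty)$.

It follows that links and ballast demand $O(w)$ of each good, and so $C_\pm=1+O(w)$ in every cell. A cell's demand is jointly continuous in its two prices and in $\delta\ge0$. Any limit point of a cell's prices as $\delta\to0$ thus gives demand $(1,1)$ in the limiting cell. By Lemma C.1, this limit point is $(1,1)$. Hence $V=o(1)$.

**Step 2: the equilibrium equations.** Per unit of budget, the demands of links and ballast have bounded first and second derivatives near $\mathbf 1$. Approximate clearing gives $C_\pm=1+O(w(V+h))$. The cell's budget identity reads
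$$p_+(C_+-1)+p_-(C_--1)=-2z .$$
Since $\kappa=\ell w$, we obtain
$$|z_i|+|G(y_i,z_i)|=O(w(V+h))\qquad\text{for all }i. \tag{10}$$

Next, consider half the difference between the demands for the two goods of a cell. To first order, the two links for $W_{ij}$ contribute

- $w(|W_{ij}|K_{00}\,y_i+W_{ij}K_{01}\,y_j)$ at cell $i$, and
- $w(|W_{ij}|K_{11}\,y_j+W_{ij}K_{10}\,y_i)$ at cell $j$.

The ballast contributes $-w(\ell-\ell_i)y_i$ at cell $i$. By (3), the contributions at cell $i$ sum to $w(Ay)_i-\kappa y_i$. Subtracting the clearing conditions for $i^+$ and $i^-$ therefore gives, with $t=y/h$ and $f=At+b$,
$$wh\,f_i=G(y_i,z_i)+O(wV^2+\epsilon). \tag{11}$$

**Step 3: $V=O(h)$.** Suppose that $V\ge3h$, and consider a cell that attains $V$. By (10), it has $|z|=O(wV)$, $|y|=(1-o(1))V$ and $|G|=O(wV)$.

In Regime I, (8) gives $V^3=O(wV)$, so $V=O(\sqrt w)=O(h)$. In Regime II, we have $s\le V/4$, and (9) gives $|G|\ge V/4-o(V)$. This contradicts $|G|=O(wV)$, so $V<3h$.

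In both regimes, we now have $t_i=O(1)$ and $z_i=O(wh)$. Equation (11) becomes
$$f_i=\frac{G(y_i,z_i)}{wh}+o(1)+O(c_0).$$
Fix $c_0$ so that the last term is at most $1/8$ in absolute value.

**Step 4: conditions (a) and (b).** By symmetry, it suffices to check the positive cases.

In Regime I, (8) and the choice of $h$ give $|f_i-\frac34t_i^3|\le\frac14$ for small $\delta$. If $f_i\ge1$, then $t_i\ge1$. If $t_i\ge2$, then $f_i\ge3t_i-\frac14\ge\frac52t_i$.

In Regime II, the remainder in (9) is $O(\delta^3)=o(wh)$. Hence, for small $\delta$,
$$\Big|f_i-\frac{1+o(1)}{wh}\big[(\psi_+)_+-(\psi_-)_+\big]\Big|\le\frac14,\qquad \psi_\pm=\frac h2\Big(\pm t_i-\frac32+o(1)\Big).$$
If $f_i\ge1$, then $\psi_+>0$, so $t_i\ge\frac32-o(1)\ge1$. If $t_i\ge2$, then $\psi_-<0$ and $\psi_+\ge ht_i/10$. This gives $f_i\ge t_i/(11w)-\frac14\ge\frac52t_i$.

Thus $t$ satisfies (a) and (b). For fixed $\delta$, the market has $O(n)$ goods and buyers, with parameters drawn from a fixed finite set of rationals. The reduction therefore runs in polynomial time. ∎
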